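\documentclass[10pt]{scrartcl}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\qed}{\hspace*{\fill} $\blacksquare$}
\renewcommand{\S}[1]{{\mathcal{#1}}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\introskip}{\vspace{3ex}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Uniqueness of the Mean Partition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution of partitions can have several expectations, and a sample of partitions can have several means. A theorem of Jain excludes both possibilities when the support lies in the interior of a ball that is isometric to its Euclidean counterpart. We give a short and self-contained proof of this theorem. The proof applies the variance decomposition twice and then evaluates one affine function on a line segment. It rules out minimizers outside the ball, a case that the original argument does not cover. It also applies unchanged when the ball is replaced by any set of partitions that is isometric to a compact convex set.
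\end{abstract}

\tableofcontents

\section{Introduction}

Consensus clustering condenses many clusterings of one dataset into a single clustering. A common choice of consensus is a mean partition, which minimizes the average squared distance to the given partitions \cite{Dimitriadou2002}. Clusters carry no natural labels, so the distance between two partitions involves a minimum over all relabelings. The average squared distance is therefore not convex and can have more than one minimizer.

Jain \cite{Jain2016}, Theorem 3.1, gave a sufficient condition for uniqueness: the partitions lie in an open subset of a so-called max-hom ball. This theorem underlies his homogeneity measure for cluster ensembles and is used in his jury theorem for consensus clustering \cite{Jain2016b}. The original proof transfers the problem to a Dirichlet fundamental domain, takes a Euclidean mean, and shows that the outcome is independent of the choices made. The transfer is justified only for candidate means inside the ball. Candidates outside the ball need a further argument.

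Related results do not settle this point. Afsari's uniqueness theorem \cite{Afsari2011} concerns complete Riemannian manifolds, whereas partition spaces have boundary points and singularities. Kolaczyk et al.~\cite{Kolaczyk2020}, Theorem 4.5, prove uniqueness for unlabeled networks that lie in an explicit narrow cone. The closest result we know is due to Mixon, Needham, and Willey \cite{Mixon2026}, Theorem 3.9. If finitely many orbit representatives realize all pairwise distances of their orbits, then their average represents a mean. The proof is short and rests on the same reformulation by pairwise distances as the multiple alignment theorem of \cite{Jain2018}. It does not give uniqueness, which can fail under that hypothesis.

This paper makes two contributions:
\begin{enumerate}
\item \emph{A short proof}. We prove Jain's theorem in full, for arbitrary probability measures and for samples, in three elementary steps. No result of the papers cited above is assumed.
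\item \emph{Role of the hypotheses}. The proof uses only compactness and convexity of the Euclidean ball. Two examples show that candidates outside the ball require attention and that openness cannot be dropped.
\end{enumerate}

The ingredients are known. That a minimizer is the average of the representations nearest to it goes back to Dimitriadou et al.~\cite{Dimitriadou2002}. Jain extended this fact to probability measures \cite{Jain2018} and used the associated quadratic upper bound in an algorithm \cite{Jain2015}. The bound is also an instance of a variance inequality for spaces of non-negative curvature, see \cite{Ahidar2020}, Section 3.2. Our last step is the classical argument that shortest paths do not branch. Moving data points towards a minimizer in order to obtain uniqueness appears, for medians, in \cite{Arnaudon2011}, Theorem 8. What we add is the observation that the upper bound can be compared with an exact formula inside the ball, and that this comparison near a single point of the support proves the theorem.

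Section \ref{sec:spaces} fixes the notation. Section \ref{sec:theory} states the theorem, explains the argument, and compares it with earlier ones. Section \ref{sec:conclusion} concludes. The appendix contains the complete proofs.

\section{Partition Spaces}\label{sec:spaces}

This section recalls the setting of \cite{Jain2016}, in which a partition is a membership matrix up to the order of its rows.

\subsection{Partitions as Orbits}

Consider $m$ data points and at most $\ell$ clusters. The membership matrices form the compact convex set
\[
\S{X} = \left\{\vec{X} \in [0,1]^{\ell \times m} \,:\, \vec{X}^T\vec{1}_\ell = \vec{1}_m\right\}.
\]
The group $\Pi$ of ($\ell \times \ell$)-permutation matrices acts on $\S{X}$ by relabeling the clusters. A \emph{partition} is an orbit $X = \{\vec{PX} : \vec{P} \in \Pi\}$, and the matrices $\vec{X} \in X$ are its \emph{representations}. We write $\S{P}$ for the set of partitions and $\pi: \S{X} \rightarrow \S{P}$ for the map that assigns to a matrix its orbit.

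\subsection{Intrinsic Metric}

With $\norm{\cdot}$ the Euclidean (Frobenius) norm, the metric on $\S{P}$ is
\[
\delta(X, Y) = \min \left\{\norm{\vec{X} - \vec{Y}} \,:\, \vec{X} \in X,\ \vec{Y} \in Y\right\}.
\]
Because $\Pi$ acts by isometries, one of the two representations may be prescribed. That is, if $\vec{Y} \in Y$ is given and $\vec{X} \in X$ is nearest to $\vec{Y}$, then $\delta(X, Y) = \norm{\vec{X} - \vec{Y}}$. The map $\pi$ does not increase distances. Hence $\pi$ is continuous and $\S{P}$ is compact.

\section{Uniqueness of Expectation and Mean}\label{sec:theory}

We first define expected and mean partitions and state the theorem. Then we describe the proof and what it saves over earlier arguments.

\subsection{Fr\'echet Functions}

Let $Q$ be a Borel probability measure on $\S{P}$. Its support $\S{S}_Q$ is the smallest closed set of measure one. An \emph{expected partition} of $Q$ is a minimizer over $\S{P}$ of the Fr\'echet function
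\[
F(W) = \int_{\S{P}} \delta(X, W)^2 \, dQ(X).
\]
Minimizers exist, since $F$ is continuous and $\S{P}$ is compact. A \emph{mean partition} of a sample $(X_1, \ldots, X_n)$ is an expected partition of its empirical measure, that is, a minimizer of
\[
F_n(W) = \frac{1}{n} \sum_{i=1}^n \delta(X_i, W)^2.
\]
A measure or a sample is \emph{homogeneous} if its Fr\'echet function has exactly one minimizer.

\subsection{Conditions of Uniqueness}

For $Z \in \S{P}$ and $\vec{Z} \in Z$, let $\S{B}(Z, r) \subseteq \S{P}$ and $\S{B}(\vec{Z}, r) \subseteq \S{X}$ denote the closed balls of radius $r$. Following \cite{Jain2016}, the ball $\S{B}(Z, r)$ is \emph{homogeneous} if some bijective isometry
\[
\psi: \S{B}(Z, r) \longrightarrow \S{B}(\vec{Z}, r)
\]
exists. The definition does not require $\psi(X)$ to be a representation of $X$. The largest homogeneous ball with center $Z$ is the \emph{max-hom ball} $\S{B}_Z$.

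\begin{theorem}[\cite{Jain2016}, Theorem 3.1]\label{theorem:main}
Let $Q$ be a probability measure on $\S{P}$. If $\S{S}_Q \subseteq \S{U} \subseteq \S{B}_Z$ for some partition $Z$ and some open set $\S{U}$ of $\S{P}$, then $Q$ is homogeneous, and so is every sample $(X_1, \ldots, X_n) \in \S{S}_Q^n$.
\end{theorem}

The proof in Section \ref{proof:main} shows that every expected partition $Y$ equals
\begin{align}\label{eq:M}
M = \psi^{-1}\!\left(\int_{\S{B}_Z} \psi(X) \, dQ(X)\right),
\end{align}
where $\psi$ is an isometry as above for the ball $\S{B}_Z$. The idea is as follows. Inside the ball, $F(W)$ equals $F(M) + \delta(W, M)^2$. Everywhere, $F(W)$ is at most $F(Y) + \delta(W, Y)^2$. Since $F(Y) \leq F(M)$, no point of the ball is strictly closer to $Y$ than to $M$. On the other hand, some point of the support is at least as close to $Y$ as to $M$. If $Y \neq M$, a small step from this point towards $Y$ stays in the ball and ends strictly closer to $Y$, which is impossible.

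The proof needs nothing about the image of $\psi$ except that it is compact and convex. Thus $\S{B}_Z$ may be replaced by any subset of $\S{P}$ that is isometric to a compact convex set in a Euclidean space.

\subsection{Comparison with Earlier Arguments}

This section locates the difficulty of Theorem \ref{theorem:main} by two examples and then compares the available arguments. It is not needed for the proof of the theorem.

\introskip

\begin{proposition}\label{prop:examples}
For $\ell = m = 2$ there are a partition $Z$ and a representation $\vec{Z} \in Z$ with the following properties:
\begin{enumerate}
\item There are a sample $(X_1, X_2)$ in the interior of $\S{B}_Z$ and a partition $Y$ such that
\[
F_2(Y) < \frac{1}{2}\left(\norm{\vec{X}_1 - \vec{Y}}^2 + \norm{\vec{X}_2 - \vec{Y}}^2\right)
\]
for all $\vec{Y} \in Y$, where $\vec{X}_i \in X_i$ is the representation nearest to $\vec{Z}$.
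\item Some sample of two partitions from $\S{B}_Z$ is not homogeneous.
\end{enumerate}
\end{proposition}

Part 2 of the proof in \cite{Jain2016} identifies $F$ with one Euclidean quadratic function. By Prop.~\ref{prop:examples}(1), $F$ can be strictly smaller than this function outside the ball, so the identification alone does not determine the global minimizers. That proof also relies on three propositions about fundamental domains and cross sections, a case distinction by symmetry of $Z$, a comparison of different centers, and a change of variables. We keep only its computation inside the ball and the choice of nearest representations. Independence of $Z$ and $\psi$ needs no proof, because we show directly that every minimizer equals $M$.

The argument of \cite{Mixon2026} does control all of $\S{P}$. To reach Theorem \ref{theorem:main} along that route, one has to extend it to measures and supply two further steps. First, the isometry $\psi$ must be turned into a choice of representations that realize all pairwise distances. Second, the case of equality must be analyzed. The second step cannot be skipped, since the sample in Prop.~\ref{prop:examples}(2) satisfies the hypothesis of \cite{Mixon2026}, Theorem 3.9. The proof below takes $\psi$ as given, involves no pairs of data points, and obtains minimality and uniqueness of $M$ from the same inequality.

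\section{Conclusion}\label{sec:conclusion}

Uniqueness of the expected and the mean partition in a max-hom ball follows from two uses of the variance decomposition and one step along a segment. Openness is used exactly once, to make room for that step. The argument applies to any compact convex set modulo a finite group of Euclidean isometries. It depends on the squared Euclidean distance, and we make no claim for other dissimilarities between partitions.

\begin{appendix}

\section{Preliminaries}

We record two standard facts.

\subsection{Variance Decomposition}

Let $f$ be a measurable map, defined $Q$-almost everywhere, with values in a compact convex subset of a Euclidean space. Its average $\bar{f} = \int f \, dQ$ belongs to that subset, and expanding the square gives
\begin{align}\label{eq:variance}
\int \norm{f - \vec{W}}^2 dQ = \int \norm{f - \bar{f}}^2 dQ + \norm{\vec{W} - \bar{f}}^2
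\end{align}
for every $\vec{W}$. In particular, the left-hand side is minimal only at $\vec{W} = \bar{f}$.

\subsection{Nearest Representations}\label{subsec:nearest}

Fix $\vec{Y} \in \S{X}$. For $X \in \S{P}$ let $s(X) \in X$ be the representation nearest to $\vec{Y}$, with ties broken lexicographically. The map $s$ is measurable. Indeed, $s(\S{P})$ is a finite union of subsets of $\S{X}$, each defined by finitely many equations and inequalities between continuous functions. So $s(\S{P})$ is $\sigma$-compact. For closed $\S{A} \subseteq \S{X}$, the set $s^{-1}(\S{A}) = \pi(\S{A} \cap s(\S{P}))$ is then $\sigma$-compact and hence Borel.

\section{Proofs}

\subsection{Proof of Theorem \ref{theorem:main}}\label{proof:main}

The empirical measure of a sample from $\S{S}_Q^n$ also has its support in $\S{U}$, so it suffices to treat $Q$. The image of $\psi$ is compact and convex, so Equation \eqref{eq:M} defines a partition $M \in \S{B}_Z$. Let $Y \in \S{P}$ be any minimizer of $F$. We show $Y = M$.

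\proofpart{1}
The measure $Q$ is concentrated on $\S{B}_Z$, where $\psi$ preserves distances. Hence Equation \eqref{eq:variance} with $f = \psi$ reads
\begin{align}\label{eq:inside}
F(W) = F(M) + \delta(W, M)^2 \qquad \text{for all } W \in \S{B}_Z.
\end{align}

\proofpart{2}
Fix $\vec{Y} \in Y$ and let $s$ be as in Section \ref{subsec:nearest}. For all $\vec{W} \in \S{X}$ we have
\[
F(Y) \leq F(\pi(\vec{W})) \leq \int \norm{s(X) - \vec{W}}^2 dQ(X),
\]
with equality throughout at $\vec{W} = \vec{Y}$. So $\vec{Y}$ minimizes the integral over $\S{X}$, and therefore $\vec{Y} = \bar{s}$. By Equation \eqref{eq:variance}, the second inequality becomes
\[
F(\pi(\vec{W})) \leq F(Y) + \norm{\vec{W} - \vec{Y}}^2.
\]
Comparing with Equation \eqref{eq:inside} and using $F(Y) \leq F(M)$, we obtain
\begin{align}\label{eq:closer}
\delta(\pi(\vec{W}), M) \leq \norm{\vec{W} - \vec{Y}} \qquad \text{whenever } \pi(\vec{W}) \in \S{B}_Z.
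\end{align}

\proofpart{3}
Since $F(Y) \leq F(M)$, some $X \in \S{S}_Q$ satisfies $\delta(X, Y) \leq \delta(X, M)$. Put $\vec{X} = s(X)$. Because $\S{U}$ is open and $\pi$ is continuous, there is a $t \in (0,1)$ such that
\[
\vec{W} = (1-t)\vec{X} + t\vec{Y} \in \S{X}
\]
represents a partition in $\S{U}$. Let $\vec{M} \in M$ be nearest to $\vec{W}$, and consider the affine function
\[
h(\vec{V}) = \norm{\vec{V} - \vec{M}}^2 - \norm{\vec{V} - \vec{Y}}^2.
\]
Inequality \eqref{eq:closer} gives $h(\vec{W}) \leq 0$. The chain $\norm{\vec{X} - \vec{M}} \geq \delta(X, M) \geq \delta(X, Y) = \norm{\vec{X} - \vec{Y}}$ gives $h(\vec{X}) \geq 0$. Consequently,
\[
0 \geq h(\vec{W}) = (1-t)\,h(\vec{X}) + t\,h(\vec{Y}) \geq t \norm{\vec{Y} - \vec{M}}^2.
\]
Thus $\vec{Y} = \vec{M}$, and so $Y = M$. \qed

\subsection{Proof of Prop.~\ref{prop:examples}}

Part 1 constructs $Z$, and Parts 2 and 3 verify the two assertions.

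\proofpart{1}
We identify the square $[-4,4]^2$ with $\S{X}$ by
\[
(a, b) \mapsto \frac{1}{8}\begin{pmatrix} 4+a & 4+b \\ 4-a & 4-b \end{pmatrix}.
\]
This map multiplies all distances by the same factor, so we may compute in the square. Swapping the rows becomes $u \mapsto -u$. The distance between the orbits of $u$ and $v$ is $\min\{\norm{u-v}, \norm{u+v}\}$, which equals $\norm{u-v}$ if $u^Tv \geq 0$.

Let $\vec{Z} = (2,0)$. The closed disk of radius $\sqrt{2}$ about $\vec{Z}$ lies in the square and in the sector $|b| \leq a$. Any two vectors of this sector have non-negative inner product. Hence $\pi$ maps the disk isometrically onto $\S{B}(Z, \sqrt{2})$. This ball is therefore homogeneous and contained in $\S{B}_Z$.

\proofpart{2}
The points $\vec{X}_1 = (2,1)$ and $\vec{X}_2 = (2,-1)$ have distance $1 < \sqrt{2}$ from $\vec{Z}$. For the orbit $Y$ of $(1,3)$ we find $F_2(Y) = (5+13)/2 = 9$. The right-hand side of the first assertion equals $11$ at $\vec{Y} = (1,3)$ and $19$ at $\vec{Y} = (-1,-3)$.

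\proofpart{3}
We use a pair of orthogonal vectors, as in \cite{Mixon2026}, Example 2.4. The orbits of $(1,1)$ and $(1,-1)$ lie in $\S{B}(Z, \sqrt{2})$ and have distance $2$ from each other. By the triangle inequality, their Fr\'echet function is at least $1$ everywhere. It takes the value $1$ at the two distinct orbits of $(1,0)$ and $(0,1)$. \qed

\end{appendix}

\end{document}
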